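\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Yb}{\overline{\mathcal{Y}}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vx}{\bm{x}}
\newcommand{\ve}{\bm{e}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\zoc}{0\text{-}1\text{-}c}
\newcommand{\ova}{\mathrm{OVA}}
\newcommand{\ce}{\mathrm{CE}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{argmax}

\title{Short Proofs of Calibration for Multiclass Classification\\ with Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the three calibration theorems of Ni, Charoenphakdee, Honda and Sugiyama for multiclass classification with rejection.
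First, we reduce their criterion for a jointly trained classifier and rejector to one sign identity. The identity also shows that the criterion, as printed, needs a correction in degenerate cases.
Next, we give short proofs of their two excess risk bounds by treating rejection as a class whose probability and score are constant.
For the one-versus-all loss, a single inequality replaces an analysis of eight cases and improves the bound by a factor of two, which is the best possible absolute factor.
For the cross-entropy loss, a single gradient step replaces the case analysis, Pinsker's inequality and an imported calibration theorem.
\end{abstract}

\section{Introduction}
When a wrong prediction is expensive, a classifier may do better to pay a fixed cost and pass the instance to someone else.
The optimal rule is to do so when no class is sufficiently probable~\cite{chow}.
Since learning algorithms minimize a surrogate loss, one needs to know that this rule is recovered. This property is called \emph{calibration}.

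Ni et al.~\cite{ni} studied two ways of learning the rule with more than two classes.
In the \emph{classifier-rejector} approach, the rejector is a separate function trained together with the classifier. Their Theorem~4 is a criterion for its calibration.
In the \emph{confidence-based} approach, the rejector thresholds the scores of the classifier. Their Theorems~7 and~8 are excess risk bounds for the one-versus-all (OVA) loss and the cross-entropy (CE) loss.
Both bounds are proved by going through a table of eight cases, arranged in four groups. The OVA bound has the longest proof.

The aim of this paper is to prove these results more simply, and our main contribution is the proof of the OVA bound.
We write a tangent inequality for the best decision and another for the decision taken, and add them.
One of the two linear terms may have the wrong sign, but their sum never does.
The same two decisions give the CE bound.
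Both bounds are obtained at full strength, using only elementary calculus and Jensen's inequality.
For the classifier-rejector criterion we prove a corrected statement, and we show by example that a correction is necessary.

\section{Preliminaries}
This section fixes the notation, which follows~\cite{ni}, and describes the earlier work on which we build.

\subsection{Problem setting}
Let $(\vx,y)$ be a random pair with label in $\Y=\{1,\dots,K\}$, $K\ge2$, and let $\eta_y(\vx)=p(y\mid\vx)$.
A classifier is given by measurable scores $\vg(\vx)\in\R^K$ and predicts $f(\vx)\in\argmax_{y\in\Y}g_y(\vx)$, with any fixed rule for ties.
A rejector is a measurable real function $r$, which rejects $\vx$ when $r(\vx)\le0$.
The $\zoc$ loss is $c$ for a rejection, $1$ for an accepted wrong prediction, and $0$ otherwise. We take $0\le c<1/2$ unless stated otherwise.

For any loss, $R$ denotes the risk and $W$ the pointwise risk, that is, the expected loss given $\vx$.
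We write $\Delta R$ for $R$ minus its infimum over measurable functions, and $\Delta W$ for $W$ minus its infimum at the given $\vx$.
The argument $\vx$ is usually omitted, $\ve_y$ is the $y$th unit vector, and $\sign0=0$.

We give rejection the label $0$ and set
\[
\Yb=\{0,1,\dots,K\},\qquad \eta_0=1-c.
\]
The vector $\veta$ still means $(\eta_1,\dots,\eta_K)$.
Now every decision $y\in\Yb$ has pointwise $\zoc$ risk $1-\eta_y$.
Throughout the paper, $a\in\argmax_{y\in\Yb}\eta_y$ is a \emph{best decision}, and $b\in\Yb$ is the \emph{decision taken}: $b=0$ if $r\le0$, and $b=f$ otherwise. Thus
\begin{equation}\label{eq:regret}
\Delta R_{\zoc}(r,f)=\E[\eta_a-\eta_b].
\end{equation}
The Bayes-optimal rejector is $r^*=\max_{y\in\Y}\eta_y-(1-c)$.

\subsection{Calibration}
\begin{definition}[Rejection calibration~\cite{ni}]
A rejector $r$ is rejection-calibrated if $\sign r=\sign r^*$ wherever $r^*\ne0$.
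\end{definition}
An excess risk bound is a quantitative guarantee for the pair $(r,f)$, and it can be checked pointwise.
For the OVA and CE losses we have, as usual, $\Delta R=\E[\Delta W]$.\footnote{Here $W$ is continuous in $\vg$ and $0\le\inf W\le W(\bm0;\veta)$, which is a constant. Enumerate $\mathbb{Q}^K$ and choose at each $\vx$ the first vector whose pointwise risk is within $\varepsilon$ of $\inf W$. This choice is measurable, so $\inf R=\E[\inf W]<\infty$.}
Hence, for $\lambda>0$ and $s\ge1$, \eqref{eq:regret} and Jensen's inequality give
\begin{equation}\label{eq:lift}
\Delta W\ge\lambda(\eta_a-\eta_b)^s\ \text{ at every }\vx
\quad\Longrightarrow\quad
\Delta R(f)\ge\lambda\,\Delta R_{\zoc}(r,f)^s.
\end{equation}

\subsection{Related work}
\subsubsection{Confidence-based approach}
The OVA theorem of~\cite{ni} extends the binary result of Yuan and Wegkamp~\cite{yuan}. The use of convexity to compare a score with the rejection threshold comes from these two papers.
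Ramaswamy et al.~\cite{rama} treated rejection as a $(K+1)$th decision and thresholded the largest OVA score for a hinge-type loss.
Comparing only the best and the predicted label is familiar from classification without rejection; see Zhang~\cite{zhang}.

Charoenphakdee et al.~\cite{charo} later bounded the $\zoc$ excess risk through $K$ cost-sensitive binary problems. Their loss depends on $c$, and their rule also rejects when two scores exceed the threshold, whereas the rule of~\cite{ni} predicts.
Another standard route is to bound the excess risk by the error of a probability estimate~\cite{herbei,bao}. We use this plug-in step for the CE loss.
It does not directly give the OVA theorem, whose hypothesis concerns just one value of the score.
We know of no later proof of that theorem under its own hypotheses.

\subsubsection{Classifier-rejector approach}
Cortes et al.~\cite{cortes} introduced this approach for two classes. Ni et al.\ asked whether calibrated multiclass surrogates exist, and Mao et al.~\cite{mao} constructed some.
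Mozannar and Sontag~\cite{moz}, Verma and Nalisnick~\cite{verma} and Cao et al.~\cite{cao} add a class for rejection or deferral and learn its score with a modified loss.
We borrow the extra class, but only as a device in the proofs. Its score is constant and the loss is unchanged.

\section{A sign identity for the classifier-rejector approach}
Consider a surrogate with pointwise risk $W(r,\vg;\veta)=\sum_{y\in\Y}\eta_y\loss(r,\vg;y)$.
As in~\cite{ni}, let $(r^\dagger_{\veta},\vg^\dagger_{\veta})$ be a minimizer for each probability vector $\veta$, and let $r^\dagger(\vx)=r^\dagger_{\veta(\vx)}$. Calibration of $r^\dagger$ is required for every distribution. Put
\[
F_{\veta}(r)=W(r,\vg^\dagger_{\veta};\veta),\qquad h(\veta)=F_{\veta}'(0).
\]

\begin{theorem}[Exact condition for rejection calibration]\label{thm:sign}
Suppose that $\loss$ is convex and $C^1$ in $r$, and that $F_{\veta}''(0)>0$ for all $\veta$. Then $\sign r^\dagger_{\veta}=-\sign h(\veta)$.
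Consequently, $r^\dagger$ is rejection-calibrated if and only if
\begin{equation}\label{eq:strict}
h(\veta)<0\ \text{ when }\max_{y\in\Y}\eta_y>1-c,
\qquad
h(\veta)>0\ \text{ when }\max_{y\in\Y}\eta_y<1-c.
\end{equation}
\end{theorem}

Under the same assumptions, Theorem~4 of~\cite{ni} states the condition with weak inequalities:
\begin{equation}\label{eq:weak}
\sup_{\veta:\ \max_{y\in\Y}\eta_y\ge1-c}h(\veta)\ \le\ 0\ \le\ \inf_{\veta:\ \max_{y\in\Y}\eta_y\le1-c}h(\veta).
\end{equation}

\begin{corollary}[The condition of Ni et al.]\label{cor:weak}
In the setting of Theorem~\ref{thm:sign}, let $0<c<1/2$.
If $h$ is continuous, then rejection calibration implies \eqref{eq:weak}.
If $h(\veta)\neq0$ whenever $\max_{y\in\Y}\eta_y\ne1-c$, then \eqref{eq:weak} implies rejection calibration.
\end{corollary}
The proofs are in Appendix~\ref{app:sign}.

\begin{remark}\label{rem:counter}
Neither proviso can simply be deleted. For a function $\sigma:\R^K\to\R$, take
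\[
\loss(r,\vg;y)=\|\vg-\ve_y\|^2+(r-\sigma(\vg))^2.
\]
The unique minimizer is $(\sigma(\veta),\veta)$, and we have $F''_{\veta}=2$ and $h=-2\sigma$.
If $\sigma\equiv0$, then \eqref{eq:weak} holds, but $r^\dagger\equiv0$ is not rejection-calibrated.
If $\sigma(\vg)=1$ for $\max_y g_y>1-c$ and $\sigma(\vg)=-1$ otherwise, then $r^\dagger$ is rejection-calibrated, but \eqref{eq:weak} fails where $\max_{y\in\Y}\eta_y=1-c$.
\end{remark}

\section{Excess risk bounds for the confidence-based approach}
Given a margin loss $\phi:\R\to[0,\infty)$, the two surrogates are
\[
\loss_\ova(\vg;y)=\phi(g_y)+\sum_{y'\in\Y\setminus\{y\}}\phi(-g_{y'}),
\qquad
\loss_\ce(\vg;y)=-g_y+\log\sum_{y'\in\Y}e^{g_{y'}}.
\]
Ni et al.\ work with strictly proper composite losses. For these, the pointwise risk has a unique minimizer, from which $\veta$ is recovered by an inverse link $\vg\mapsto(q_1,\dots,q_K)$. Their rejector is
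\begin{equation}\label{eq:rf}
r_f=\max_{y\in\Y}q_y-(1-c),\qquad
q_y=\frac{\phi'(-g_y)}{\phi'(-g_y)+\phi'(g_y)}\ \ (\ova),\qquad
q_y=\frac{e^{g_y}}{\sum_{y'\in\Y}e^{g_{y'}}}\ \ (\ce).
\end{equation}

\begin{theorem}[OVA loss]\label{thm:ova}
Let $\phi$ be convex and differentiable at $\pm\theta$, where $\theta>0$,
\begin{equation}\label{eq:theta}
\phi'(\theta)<0\qquad\text{and}\qquad\frac{\phi'(-\theta)}{\phi'(-\theta)+\phi'(\theta)}=1-c.
\end{equation}
Let $C>0$ and $s\ge1$ be such that, for every $y\in\Y$ and every probability vector $\veta$,
\begin{equation}\label{eq:growth}
\inf_{\vg:\ g_y=\theta}\Delta W_\ova(\vg;\veta)\ge C^{-s}\,|\eta_y-(1-c)|^s.
\end{equation}
Then every $f$, with the rejector $r=\max_{y\in\Y}g_y-\theta$, satisfies
\begin{equation}\label{eq:ova}
2\,(2C)^{-s}\,\Delta R_{\zoc}(r,f)^s\le\Delta R_\ova(f).
\end{equation}
If the loss is strictly proper composite and \eqref{eq:rf} is defined for all scores, then $\sign r_f=\sign r$, so \eqref{eq:ova} holds for $r_f$.
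\end{theorem}

Theorem~7 of~\cite{ni} is \eqref{eq:ova} for $r_f$, without the leading factor $2$.
Appendix~\ref{app:examples} shows that no larger absolute factor is possible. It also shows that strict properness, the setting in which $r_f$ is introduced there, cannot be dropped from the claim about $r_f$.

\begin{theorem}[CE loss]\label{thm:ce}
For every $f$ and every $c\in[0,1]$,
\[
\tfrac12\,\Delta R_{\zoc}(r_f,f)^2\le\Delta R_\ce(f).
\]
\end{theorem}
For $c\in(0,1/2)$ this is Theorem~8 of~\cite{ni}.

The proofs are in Appendices~\ref{app:ova} and~\ref{app:ce}.
The OVA proof in~\cite{ni} charges each mistake to one class. It must therefore decide which class to charge, and for each of three kinds of mistake it examines the first-order conditions of a constrained minimizer in $\R^K$.
We charge $a$ and $b$ together, so there is no choice to make and no minimizer to construct. Keeping both charges is also what gains the factor $2$.
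The CE proof in~\cite{ni} rewrites the excess risk as a KL divergence. It then applies Pinsker's inequality or a theorem of \'Avila Pires and Szepesv\'ari~\cite{pires}, depending on the case.
We use only that the excess risk is at least the decrease achieved by one gradient step.

\section{Conclusion}
Once rejection is a class with constant probability and score, both excess risk bounds of~\cite{ni} follow from comparing the best decision with the decision taken.
For the OVA loss this also gives the optimal absolute constant.
For the classifier-rejector approach, a sign identity gives the exact calibration condition.

\appendix
\section{Proofs for the confidence-based approach}

\subsection{Proof of Theorem~\ref{thm:ova}}\label{app:ova}
Give rejection the score $g_0=\theta$, so that $b$ maximizes $g_y$ over $\Yb$. For $y\in\Yb$ put
\[
u_y=\eta_y-(1-c),\qquad v_y=g_y-\theta,
\]
and let $\delta_y(z)\ge0$ be the convex function $\eta_y\phi(z)+(1-\eta_y)\phi(-z)$ minus its infimum.
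By \eqref{eq:theta}, $\delta_y'(\theta)=-\kappa u_y$, where $\kappa=-\phi'(\theta)-\phi'(-\theta)\ge-2\phi'(\theta)>0$.
In particular $\delta_0(\theta)=0$.
The OVA risk is a sum over coordinates, so $\Delta W_\ova=\sum_{y\in\Yb}\delta_y(g_y)$, and \eqref{eq:growth} reads $\delta_y(\theta)\ge C^{-s}|u_y|^s$.
The tangent at $\theta$ now gives
\begin{equation}\label{eq:tangent}
\delta_y(g_y)\ge C^{-s}|u_y|^s-\kappa\,u_yv_y\qquad(y\in\Yb).
\end{equation}

We verify the pointwise bound in \eqref{eq:lift}, for which we may assume $a\ne b$. Then
\begin{equation}\label{eq:key}
u_av_a+u_bv_b\le(u_a+u_b)\,v_b\le0.
\end{equation}
The first inequality holds because $u_a\ge u_0=0$ and $v_a\le v_b$.
For the second, $v_b\ge v_0=0$, so only $u_a+u_b>0$ needs attention. This forces $u_a>0$, hence $a\in\Y$. Two classes in $\Y$ have total probability at most $1\le2(1-c)$, so it also forces $b=0$, and then $v_b=0$.

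Add \eqref{eq:tangent} for $y=a$ and $y=b$. By \eqref{eq:key} and the convexity of $|\cdot|^s$,
\[
\Delta W_\ova\ge C^{-s}\bigl(|u_a|^s+|u_b|^s\bigr)\ge2\,C^{-s}\Bigl(\frac{u_a-u_b}{2}\Bigr)^{s}=2\,(2C)^{-s}(\eta_a-\eta_b)^s.
\]
By \eqref{eq:lift}, this proves \eqref{eq:ova}.

It remains to identify $r_f$. If \eqref{eq:rf} is defined for all scores, then the convex function $\phi$ is differentiable, hence $C^1$. So $k(z)=-\phi'(z)-\phi'(-z)$ is continuous and never zero, and it is positive because $k(\theta)=\kappa$.
Strict properness, applied at a vector with $\eta_1=1-c$, makes $\theta$ the only minimizer of $\delta_0$.
Therefore $\delta_0'(g_y)=k(g_y)\bigl(q_y-(1-c)\bigr)$ has the sign of $g_y-\theta$ for each $y\in\Y$, and $\sign r_f=\sign r$. \qed

\subsection{Proof of Theorem~\ref{thm:ce}}\label{app:ce}
Put $q_0=1-c=\eta_0$, so that $b$ maximizes $q_y$ over $\Yb$. Then
\[
\eta_a-\eta_b\le(\eta_a-q_a)+(q_b-\eta_b)\le2\max_{y\in\Y}|\eta_y-q_y|.
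\]
Next we make the usual gradient-step estimate of smooth optimization~\cite{nesterov}.
For $y\in\Y$ we have $\partial W_\ce/\partial g_y=q_y-\eta_y$ and $\partial^2W_\ce/\partial g_y^2=q_y(1-q_y)\le1/4$ at every $\vg$. By Taylor's theorem,
\[
W_\ce(\vg+z\ve_y;\veta)\le W_\ce(\vg;\veta)-(\eta_y-q_y)z+z^2/8.
\]
The step $z=4(\eta_y-q_y)$ thus lowers $W_\ce$ by at least $2(\eta_y-q_y)^2$. Hence
\[
\Delta W_\ce\ge2\max_{y\in\Y}(\eta_y-q_y)^2\ge\tfrac12(\eta_a-\eta_b)^2,
\]
and \eqref{eq:lift} completes the proof. \qed

\subsection{Two examples for Theorem~\ref{thm:ova}}\label{app:examples}
These examples are not used in the proofs. In both, $K=2$, and $\veta$ and $\vg$ do not depend on $\vx$.

\paragraph{The factor 2 is optimal.}
For $\phi(z)=(1-z)^2$ we have $\delta_y(z)=(z+1-2\eta_y)^2$, so the hypotheses hold with $\theta=1-2c$, $C=1/2$ and $s=2$.
Take $\veta=(1,0)$ and $\vg=(\theta,\theta+\varepsilon)$ with $\varepsilon>0$.
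Then $(2C)^{-s}\Delta R_{\zoc}^s=1$, while $\Delta R_\ova=4c^2+(2-2c+\varepsilon)^2$ tends to $2$ as $c\to1/2$ and $\varepsilon\to0$.

\paragraph{The claim about $r_f$ can fail without strict properness.}
Fix $0<c<1/2$. Let $\phi'$ be continuous, equal to $-(1-c)$ on $(-\infty,-1]$, to $-c$ on $[1,3]$ and to $0$ on $[4,\infty)$, and affine on the two remaining intervals. Let $\phi(4)=0$.
On $[1,3]$, $\delta_y$ is affine with slope $-u_y$, so the hypotheses hold with $\theta=2$ and $C=s=1$.
Take $\veta=(p,1-p)$ with $p=1-c+\varepsilon$, and $\vg=(3,-3)$. Then $r_f=0$, so $\Delta R_{\zoc}(r_f,f)=\varepsilon$.
On the other hand, $\delta_1'(3+z)=-\varepsilon+pcz$ for $0\le z\le1$. For small $\varepsilon>0$ this gives $\Delta R_\ova=2\delta_1(3)=\varepsilon^2/(pc)$, so no linear bound holds for $r_f$.

\section{Proofs for the classifier-rejector approach}\label{app:sign}

\subsection{Proof of Theorem~\ref{thm:sign}}
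Since $F_{\veta}'$ is non-decreasing and $F_{\veta}''(0)>0$, the difference $F_{\veta}'(r)-F_{\veta}'(0)$ has the sign of $r$ for every $r$.
At the minimizer $r=r^\dagger_{\veta}$, this difference is $-h(\veta)$.
Substituting the resulting identity into the definition of rejection calibration gives \eqref{eq:strict}. \qed

\subsection{Proof of Corollary~\ref{cor:weak}}
Suppose that \eqref{eq:strict} holds and $h$ is continuous, and let $\max_{y\in\Y}\eta_y=1-c\in(1/2,1)$.
Moving $\veta$ towards the unit vector of its largest entry raises this maximum, and moving it towards the uniform vector lowers it.
So $h(\veta)$ is a limit of both negative and positive values. Hence $h(\veta)=0$, which together with \eqref{eq:strict} gives \eqref{eq:weak}.
Conversely, if $h$ has no zero with $\max_{y\in\Y}\eta_y\ne1-c$, then \eqref{eq:weak} gives \eqref{eq:strict} directly. \qed

\end{document}
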